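# Provable search of salient feature groups with baseline Shapley value on tree models

Claude

*Autonomous unpublished manuscript*

**Abstract** The baseline group Shapley value (BGShapvalue) measures how much a group of features contributes to a prediction. Xu, Zhou, Ni and Gao calculated it in polynomial time for one given group on a tree model, and searched for the best group by a greedy method without guarantees. In this work, we go from one given group to the best of all groups of size $t$. Consider an average of trees with outputs in $[0,1]$, with $N$ nodes in total over $d$ features. We deterministically find a group that is optimal up to additive error $\varepsilon$ in $O((N+d\log d)(50L/\varepsilon)^{t-1})$ arithmetic operations. Here $L$ is at most the depth, and for fixed $\varepsilon$ it is at most logarithmic in the number of leaves per tree. The search is therefore nearly linear for fixed $t$ and $\varepsilon$. A randomized variant covers every model with outputs in $[0,1]$. We also calculate exact BGShapvalues, after one preprocessing step, by visiting only the nodes that split on the group. Finally, we prove that the search with unrestricted $t$ is NP-hard on a single tree for every fixed $\varepsilon<1$, and that the exponent of $1/\varepsilon$ cannot be made constant unless FPT = W[2].

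**Keywords** interpretability, Shapley value, feature groups, decision tree, parameterized approximation

## 1 Introduction

Tree models are widely used on tabular data, and their predictions are often interpreted with Shapley values. Exact algorithms are known for individual features [2] and for feature interactions [3,4]. A prediction, however, may rest on several features together, while none of them matters alone.

Xu et al. [1] addressed this issue with the BGShapvalue. Their main result is the BGShapTree algorithm, which calculates the value of a given group on a tree with $m$ leaves, depth $h$ and $d$ features. It takes $O(md)$ time, or $O(mh)$ after tabulating weights. For the related interaction indices, Thies et al. [4] take $O(m)$ time per given set.

An interpretation also needs to *find* the group. Applying these algorithms to all groups of size $t$ takes $\binom dt$ passes over the model. Xu et al. used a greedy search instead, and left better search algorithms to future work. To our knowledge, no method with a guarantee was known apart from enumeration.

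Let $N$ be the total number of nodes in the model. We make the following contributions:

- We calculate the exact BGShapvalue of any group $T$ in $O(|T|+N_T\log(|T|+1))$ operations, where $N_T$ counts the nodes that split on $T$. This needs one preprocessing step of cost $O(Nh+d)$ (Theorem 1).
- Our main result is a deterministic search for averages of trees with outputs in $[0,1]$ (Theorem 2). It returns a group of size $t$ within $\varepsilon$ of the optimum. It replaces the $\binom dt$ passes by $O((50L/\varepsilon)^{t-1})$ passes, where
$$L=\min\{h,\ (1+\ln m)(9+\ln\ln(e/\varepsilon))\}.\tag{1}$$
This number depends on neither the dimension nor the number of trees.
- We obtain the same guarantee, with probability $2/3$, for any model with outputs in $[0,1]$, using $(2t/\varepsilon)^{O(t)}d\log(2d)$ evaluations (Theorem 3). This includes deep forests and majority votes.
- We give lower bounds on the dependence on $t$ and $\varepsilon$. Theorems 4 and 5 concern trees and rest on complexity assumptions. Theorem 6 concerns model evaluations and is unconditional.

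Section 2 recalls the BGShapvalue, and Section 3 develops our algorithms. Section 4 discusses earlier work, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Baseline group Shapley value

Write $[d]=\{1,\dots,d\}$, and let $\mathbb I[\cdot]$ denote the indicator function. Fix a model $f$, a target instance $\boldsymbol x^*$ and a baseline $\boldsymbol x'$. For $S\subseteq[d]$, let $v(S)$ be the output of $f$ on the instance that agrees with $\boldsymbol x^*$ on $S$ and with $\boldsymbol x'$ elsewhere. We call the features in $S$ *present*, and the others *absent*. The BGShapvalue [1] of $T\subseteq[d]$ is
$$\phi(T)=\sum_{S\subseteq[d]\setminus T}\frac{|S|!\,(d-|T|-|S|)!}{(d-|T|+1)!}\big(v(S\cup T)-v(S)\big).$$

Let $t\in[d]$ and $0<\varepsilon\le1$. A group $T$ of size $t$ is *$\varepsilon$-salient* if
$$\phi(T)\ge\max_{|T'|=t}\phi(T')-\varepsilon .$$

We use Owen's probabilistic representation [8]. Draw $p$ uniformly from $[0,1]$, and let $X$ contain each feature independently with probability $p$. Define
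$$\Phi^+(T)=\mathbb E\,v(X\cup T),\qquad \Phi^-(T)=\mathbb E\,v(X\setminus T),$$
$$\beta(a,b)=\int_0^1p^a(1-p)^b\,dp=\frac{a!\,b!}{(a+b+1)!}.$$

**Lemma 1** For every $T\subseteq[d]$, we have $\phi(T)=\Phi^+(T)-\Phi^-(T)$.

**Proof** For $S\subseteq[d]\setminus T$, the event $X\setminus T=S$ has probability $\beta(|S|,d-|T|-|S|)$. This is the coefficient of $S$ in $\phi(T)$. □

The complement of $X\setminus T$ is $([d]\setminus X)\cup T$. Hence, exchanging "present" with "absent" and $p$ with $1-p$ turns each statement on $\Phi^+$ into one on $\Phi^-$. We refer to this as *symmetry*.

## 3 Our approach

In Sections 3.1–3.3, the model is $f=\sum_k\lambda_kf_k$ with $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Each $f_k$ is a binary axis-parallel tree with outputs in $[0,1]$, at most $m$ leaves, and depth at most $h$, where $h\ge1$. The trees have $N$ nodes in total. We count arithmetic operations and comparisons at unit cost. For rational inputs, all numbers have polynomial bit length.

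This setting covers single trees and random forests that average class probabilities. Any sum of trees takes this form after shifting and scaling. The error $\varepsilon$ is then relative to the sum of the trees' output ranges.

### 3.1 Decomposition over reduced trees

We first simplify each tree as in interventional TreeSHAP [2]. If $\boldsymbol x^*$ and $\boldsymbol x'$ take the same branch at a node, we replace the node by that child. Every other node tests whether its feature is present. If a retained ancestor has already tested this feature, we replace the node by the consistent child. This takes $O(N+d)$ operations and preserves $v$, and no path now tests a feature twice.

For an internal node $u$, let $u_1$ and $u_0$ be its children for the answers "present" and "absent". For any node $u$, let $P_u$ and $Q_u$ be the features found present and absent on the way to $u$. In the tree that contains $u$, the set $X\cup T$ reaches $u$ with probability
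$$\pi_T(u)=\mathbb I[Q_u\cap T=\emptyset]\;\beta(|P_u\setminus T|,|Q_u|).\tag{2}$$
Let $\rho_j$ be the output of leaf $j$ times the weight of its tree. Then
$$\Phi^+(T)=\sum_j\rho_j\,\pi_T(j).\tag{3}$$
This is the leaf decomposition of [1] in closed form. With a table of factorials, each value of $\beta$ costs $O(1)$.

### 3.2 Exact calculation of BGShapvalues

Eq. (3) involves all leaves. We now regroup it so that only the nodes splitting on $T$ remain. Let $N_T$ be the number of these nodes.

**Theorem 1** After $O(Nh+d)$ operations of preprocessing, $\phi(T)$ can be calculated exactly for any nonempty $T\subseteq[d]$ in $O(|T|+N_T\log(|T|+1))$ operations.

**Proof** By symmetry, it suffices to calculate $\Phi^+(T)$. We store $\Phi^+(\emptyset)$ and
$$W_u(k)=\sum_{\text{leaves } j\text{ below }u}\rho_j\,\beta(|P_j|-k,|Q_j|)\qquad\text{for }0\le k\le|P_u|,$$
where a leaf is below itself. Since $W_u(k)=W_{u_0}(k)+W_{u_1}(k)$, this costs $O(Nh)$.

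Call a node $u$ *live* if it splits on a feature of $T$ and $Q_u\cap T=\emptyset$, and put $k_u=|P_u\cap T|$. We claim that
$$\Phi^+(T)=\Phi^+(\emptyset)+\sum_{u\text{ live}}\big(W_{u_1}(k_u+1)-W_u(k_u)\big).\tag{4}$$
Fix a leaf $j$. If its path has $l$ live nodes, they have $k_u=0,1,\dots,l-1$ in this order. There are two cases for the coefficient of $\rho_j$ on the right of Eq. (4):

- If $Q_j\cap T=\emptyset$, then $l=|P_j\cap T|$, and the path answers "present" at every live node. The coefficient telescopes to $\beta(|P_j|-l,|Q_j|)$.
- Otherwise, the path answers "absent" at its last live node and "present" at the earlier ones. The coefficient telescopes to $0$.

In both cases it equals $\pi_T(j)$, which proves Eq. (4).

It remains to find the live nodes. We number all nodes in preorder, store the interval of each subtree, and keep a sorted list of nodes for each feature. Given $T$, we merge its $|T|$ lists within the stated time. One scan with a stack gives, for each listed node $u$, its nearest listed ancestor $u'$. If there is none, then $u$ is live and $k_u=0$. Otherwise, $u$ is live exactly when $u'$ is live and $u$ lies in the subtree of $u'_1$, and then $k_u=k_{u'}+1$. □

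The average of $N_T$ over the groups of size $t$ is at most $tN/d$. For the search, we also need all one-feature extensions of a group at once.

**Lemma 2** Given $C\subseteq[d]$, we can calculate $\phi(C)$ and all values $\phi(C\cup\{i\})$ with $i\notin C$ in $O(N+d)$ operations in total.

**Proof** One traversal maintains the counts in Eq. (2), and gives $\Phi^+(C)$ by Eq. (3). With $\beta(-1,\cdot)=0$, it also gives the subtree sums
$$V_u=\sum_{j\text{ below }u}\rho_j\pi_C(j),\qquad V'_u=\sum_{j\text{ below }u}\rho_j\,\mathbb I[Q_j\cap C=\emptyset]\,\beta(|P_j\setminus C|-1,|Q_j|).$$
The nodes that split on $i$ have disjoint subtrees, and adding $i$ to $C$ affects no leaf outside them. Hence
$$\Phi^+(C\cup\{i\})=\Phi^+(C)+\sum_{u\text{ splits on }i}(V'_{u_1}-V_u).$$
These sums have at most $N$ terms altogether. Symmetry completes the proof. □

### 3.3 Search with a guarantee

A feature may have no effect alone and a large effect in a group, so marginal gains can mislead a search (see Section 5.1). We instead rank features by how likely they are to *change the decision path*. These probabilities obey a union bound, and their sum is small.

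Let $\mu=1+\ln m$ and $K=\lceil8\mu/\varepsilon\rceil$. Fix $C\subseteq[d]$, and draw a tree with probabilities $\lambda_k$, independently of $X$. For $i\notin C$, we define:

- $s_C^+(i)$, the probability that $i$ is among the first $K$ features found absent on the path of $X\cup C$;
- $s_C^-(i)$, the probability that $i$ is among the first $K$ features found present on the path of $X\setminus C$.

The *score* of $i$ is $s_C(i)=s_C^+(i)+s_C^-(i)$, and we write $s_C(R)=\sum_{i\in R}s_C(i)$.

The value $s_C^+(i)$ is the sum of $\pi_C(u_0)$, times the weight of the tree, over the nodes $u$ that split on $i$ and have $|Q_u|<K$. Together with symmetry, this gives all scores in $O(N+d)$ operations.

**Lemma 3** For $C\subseteq T\subseteq[d]$, we have
$$|\phi(T)-\phi(C)|\le s_C(T\setminus C)+\varepsilon/4 .$$

**Proof** Let $J$ be the leaf that $X\cup C$ reaches in the random tree, and let $Z=|Q_J|$. Given $p$ and the tree, a leaf $j$ with $|Q_j|>K$ is reached with probability at most $(1-p)^K$. It follows that
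$$\Pr[Z>K]\le\int_0^1\min\{1,me^{-pK}\}\,dp\le\frac{\ln m+1}{K}\le\frac\varepsilon8 .$$
If $X\cup T$ does not reach $J$, then $Q_J$ meets $T\setminus C$. In that case, either $Z>K$, or some $i\in T\setminus C$ is among the first $K$ features found absent. Since outputs lie in $[0,1]$, we have
$$|\Phi^+(T)-\Phi^+(C)|\le\sum_{i\in T\setminus C}s_C^+(i)+\varepsilon/8 .$$
Adding the symmetric bound for $\Phi^-$ completes the proof. □

**Lemma 4** For every $C\subseteq[d]$, we have $s_C([d]\setminus C)\le2L$, with $L$ given by Eq. (1).

**Proof** With $J$ and $Z$ as above, we have $\sum_is_C^+(i)=\mathbb E\min\{Z,K\}\le h$.

For the other bound, fix the tree and $p\in(0,1)$. Let $Y$ count the tests of features outside $C$ on the path to $J$. No feature is tested twice, so each such test has a fresh Bernoulli($p$) answer. Thus $\mathbb EZ=(1-p)\mathbb EY$. By the chain rule, the entropy of $J$ is $H(p)\,\mathbb EY$, where
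$$H(p)=p\ln\frac1p+(1-p)\ln\frac1{1-p}\ \ge\ p(1-p)\ln\frac ep .$$
This entropy is at most $\ln m$, and hence $\mathbb E[Z\mid p]\le\ln m/(p\ln(e/p))$.

We use the bound $K$ for $p<\varepsilon$, and obtain
$$\mathbb E\min\{Z,K\}\le\varepsilon K+\int_\varepsilon^1\frac{\ln m}{p\ln(e/p)}\,dp\le9\mu+\mu\ln\ln\frac e\varepsilon .$$
So $\sum_is_C^+(i)\le L$, and the same holds for $s_C^-$ by symmetry. □

Algorithm 1 guesses the high-score features of an optimal group, recalculates the scores, and repeats. It guesses several features at a time, which avoids a factor of $t$ in the branching.

**Algorithm 1** Search for an $\varepsilon$-salient group

**Input:** Reduced trees, size $t$ and error $\varepsilon$

**Output:** A group of size $t$

Set $B=\lceil8L/\varepsilon\rceil$, call Visit($\emptyset$), and return the recorded group of largest value. The procedure Visit($C$) does the following:

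1. Order $[d]\setminus C$ by nonincreasing score $s_C$.
2. Record the union of $C$ and the *last* $t-|C|$ features, with its exact value.
3. If $|C|=t-1$, record the best group $C\cup\{i\}$ with $i\notin C$, with its exact value.
4. For $k=1,\dots,t-1-|C|$ and each $k$-subset $R$ of the first $(k+1)B$ features (all features of the order, if fewer), call Visit($C\cup R$).

**Theorem 2** For any weighted average of trees with outputs in $[0,1]$, any $t\in[d]$ and any $0<\varepsilon\le1$, Algorithm 1 returns an $\varepsilon$-salient group of size $t$ in
$$O\big((N+d\log d)\,(50L/\varepsilon)^{t-1}\big)$$
arithmetic operations.

**Proof** Let $T^*$ be an optimal group of size $t$, and let $C$ be a largest visited subset of $T^*$. If $|C|=t-1$, then Step 3 records an optimal group. Assume now that $l=t-|C|\ge2$, and let $a_1<\dots<a_l$ be the positions of $T^*\setminus C$ in the order of Step 1.

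We claim that $a_k>kB$ for all $k\in[l]$. Suppose that $a_k\le kB$, and put $k'=\min\{k,l-1\}\ge1$. The first $k'$ features of $T^*\setminus C$ have positions at most $kB\le(k'+1)B$. Step 4 then visits a larger subset of $T^*$, which is a contradiction.

By the claim, the score at position $a_k$ is at most the average score over the positions $(k-1)B+1,\dots,kB$. These blocks are disjoint, so Lemma 4 yields
$$s_C(T^*\setminus C)\le2L/B\le\varepsilon/4 .$$
The group $T$ recorded in Step 2 adds the $l$ features of smallest score, and hence $s_C(T\setminus C)\le\varepsilon/4$ as well. Applying Lemma 3 twice, we have
$$\phi(T)\ge\phi(C)-\varepsilon/2\ge\phi(T^*)-\varepsilon .$$

We finally bound the cost. For a given $k$, Step 4 makes at most
$$\binom{(k+1)B}{k}\le\frac{(k+1)^k}{k!}B^k=B^k\prod_{j=1}^k\Big(1+\frac1j\Big)^j\le(eB)^k$$
calls. An integer $j\ge1$ has $2^{j-1}$ compositions, so at most $2^{j-1}(eB)^j$ calls have $|C|=j$. The total number of calls is at most
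$$1+\frac12\sum_{j=1}^{t-1}(2eB)^j\le(2eB)^{t-1}\le(50L/\varepsilon)^{t-1},$$
where we use $B\le9L/\varepsilon$. By Lemma 2, each call costs $O(N+d\log d)$ apart from its recursive calls. □

For fixed $\varepsilon$, we have $L=O(\log N)$, with three consequences:

- The search is nearly linear for fixed $t$.
- It is polynomial for $t=O(\log N/\log\log N)$.
- For all $t$, it costs $2^{O(t\log t)}(N+d)^{1+o(1)}$. Indeed, $L=O(t^2)$ if $t\ge\sqrt{\log N}$, and $(50L/\varepsilon)^t=N^{o(1)}$ otherwise.

### 3.4 Extension to arbitrary bounded models

Deep forests, majority votes and boosted trees with a sigmoid output are not averages of their trees. For such models, we replace decision paths by Fourier coefficients. The price is randomization and a larger exponent. We assume a source of uniform random numbers in $[0,1]$.

**Theorem 3** Let $f$ be any model with outputs in $[0,1]$. With probability at least $2/3$, an $\varepsilon$-salient group of size $t$ can be found with $(2t/\varepsilon)^{O(t)}d\log(2d)$ evaluations of $f$ and $(2t/\varepsilon)^{O(t)}d^2\log(2d)$ further operations.

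**Proof** Put $\eta=\varepsilon/10$ and $\theta=\eta^3/(9t^2)$. Given $p\in(0,1)$, the functions
$$\chi_R(S)=\prod_{i\in R}\frac{\mathbb I[i\in S]-p}{\sqrt{p(1-p)}}\qquad(R\subseteq[d])$$
form an orthonormal basis under the law of $X$. Write $\hat g_p(R)=\mathbb E[g(X)\chi_R(X)\mid p]$. For a group $C$, let $g^+(S)=v(S\cup C)$ and $g^-(S)=v(S\setminus C)$, and define
$$w_C(R)=\frac12\int_0^1\big(\hat g^+_p(R)^2+\hat g^-_p(R)^2\big)\,dp .$$
Parseval's identity gives $\sum_Rw_C(R)\le1$. Call a nonempty set $R\subseteq[d]\setminus C$ *heavy for $C$* if $w_C(R)\ge\theta^{|R|}$. There are at most $\theta^{-k}$ heavy sets of size $k$.

*Stability.* Let $C\subseteq T$ and $|T|=t$, and suppose that $T\setminus C$ contains no heavy set. We have
$$\mathbb E[v(X\cup T)-v(X\cup C)\mid p]=\sum_{\emptyset\ne R\subseteq T\setminus C}\hat g^+_p(R)\Big(\frac{1-p}p\Big)^{|R|/2}.$$
For $p<\eta$, we bound the left side by $1$ in absolute value. For $p\ge\eta$, we use $\int_0^1|\hat g_p^+(R)|\,dp\le\sqrt{2w_C(R)}$. This gives
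$$|\Phi^+(T)-\Phi^+(C)|\le\eta+\sqrt2\,\big((1+\sqrt{\theta/\eta}\,)^t-1\big)\le\eta+\sqrt2\,(e^{\eta/3}-1)\le2\eta .$$
By symmetry, it follows that
$$|\phi(T)-\phi(C)|\le4\eta.\tag{5}$$

*Listing heavy sets.* We follow the method of Goldreich and Levin [9] and Kushilevitz and Mansour [10]. Fix $j\in[d]$ and $R_0\subseteq[j]$. Draw $g$ uniformly from $\{g^+,g^-\}$, and obtain $X'$ from $X$ by resampling the features in $[j]$ with the same $p$. Conditioning on $g$, $p$ and $X\setminus[j]$, and applying Parseval's identity, we have
$$\sum_{R:\,R\cap[j]=R_0}w_C(R)=\mathbb E\big[g(X)g(X')\chi_{R_0}(X)\chi_{R_0}(X')\big].$$
The random variable on the right has second moment at most $1$. A median of means over $O(\theta^{-2k}\log(1/\zeta))$ samples thus estimates the sum within $\theta^k/4$, with failure probability $\zeta$.

Fix $k\le t$, and start from the empty prefix. For $j=1,\dots,d$, extend each retained prefix in both ways. Retain the extensions that avoid $C$, have at most $k$ elements, and have estimate at least $3\theta^k/4$. If the estimates are accurate, every heavy set of size $k$ survives, and at most $2\theta^{-k}$ prefixes are retained at each step. We abort if there are more.

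*Search.* If $d<11t/\theta$, we take all groups of size $t$ as candidates. Otherwise, we start from $C=\emptyset$. At each visited $C$, we record one candidate by completing $C$ to size $t$ uniformly at random. We then visit $C\cup R$ for each $1\le k\le t-|C|$ and each listed set $R$ of size $k$. Counting compositions as in Theorem 2, there are $O((4/\theta)^t)$ visits.

Suppose that all estimates are accurate, and let $C$ be a largest visited subset of an optimal group $T^*$. Then $T^*\setminus C$ contains no heavy set. The random completion of $C$ contains a given $k$-set outside $C$ with probability at most $(t/d)^k$. It therefore contains a heavy set with probability at most
$$\sum_{k\ge1}\Big(\frac t{\theta d}\Big)^k\le\frac1{10}.$$
If it contains none, Eq. (5) shows that its value is at least $\phi(T^*)-8\eta$.

Finally, we estimate every candidate within $\eta$ by sampling from Lemma 1, and return the best. The total loss is at most $10\eta=\varepsilon$. There are $(2t/\varepsilon)^{O(t)}d$ estimates, and we choose $\zeta$ so that all are accurate with probability at least $9/10$. Each sample costs two evaluations and $O(d)$ operations, which completes the proof. □

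## 4 Related work

The BGShapvalue [1] combines the baseline Shapley value [5] with generalized values from game theory [6,7]. Jullum et al. [13] assigned Shapley values to groups that are fixed in advance.

On exact calculation for trees, Lundberg et al. [2] treated individual features, Zern et al. [3] treated Shapley interactions, and Thies et al. [4] covered general interaction indices with one pass per set. Nadel and Wettenstein [11] shared work across background instances, and ReTRY [12] reuses a stored representation across interaction orders and indices. Section 3.1 and the traversal in Lemma 2 are standard in this line of work. The new point in Theorem 1 is that a query visits only the nodes of its own group.

On the selection of features, Li et al. [14] ran gradient ascent on the multilinear extension of an insertion–deletion objective. Blanc et al. [15] gave provable algorithms for short probabilistic certificates of black-box models. These objectives differ from the BGShapvalue. Our scores are a truncated form of the query probabilities used by O'Donnell et al. [16]. Describing a set by its few highly ranked elements goes back to Kleitman and Winston [17].

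On hardness, Arenas et al. [18] showed that minimum probabilistic sufficient reasons are NP-hard to find on trees. Kozachinskiy [19] proved strong inapproximability under the uniform distribution by a quasi-polynomial reduction, in which the top of a tree selects a clause. Theorem 4 borrows this layout. It uses a linear code to keep the reduction polynomial and to handle the varying density $p$.

## 5 Lower bounds

We first show that greedy search has no comparable guarantee, and then study the dependence on $t$ and $\varepsilon$. All constructions use $\boldsymbol x^*=(1,\dots,1)$ and $\boldsymbol x'=(0,\dots,0)$, with thresholds at $1/2$.

For a set $A$ of $n$ features, the function $\mathrm{OR}_A(S)=\mathbb I[S\cap A\ne\emptyset]$ is a tree with $n+1$ leaves. By Lemma 1, its BGShapvalue is
$$\phi(T)=\frac{\mathbb I[T\cap A\ne\emptyset]}{n-|T\cap A|+1}.\tag{6}$$

### 5.1 An illustrative example

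The greedy search of [1] keeps the best $\kappa$ groups of each size, and extends them by one feature. Let $t=3$, $0<\delta<1$ and $y_i=\mathbb I[i\in S]$. Take a set $A$ of $\kappa+3$ features outside $[6]$, and consider the average of two trees
$$v(S)=(1-\delta)\,\frac{1+(y_1-y_2)(y_3-y_4)(y_5-y_6)}2+\delta\,\mathrm{OR}_A(S).$$
The first tree contributes nothing unless the group meets all three pairs. By Eq. (6), the greedy search keeps only singletons and pairs inside $A$, and returns a value of at most $\delta$. In contrast, $\phi(\{1,3,5\})=(1-\delta)/4$.

### 5.2 Dependence on the group size

We avoid the Exponential Time Hypothesis, in view of its recent refutation (see [20,21]). The weaker *Satisfiability Hypothesis* [20,22] states that, for every $\delta>0$, no deterministic algorithm decides 3-CNF formulas with $\nu$ clauses in time $2^{O(\nu^{1-\delta})}$.

We use Dinur's nearly linear PCP theorem [23], combined with the occurrence reduction of [24], in the following form. There are constants $\gamma>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas with $M\le\nu(\log\nu)^{O(1)}$ clauses, such that:

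- each variable of the output occurs in at least one and at most $\Delta$ clauses;
- a satisfiable input gives a satisfiable output;
- for an unsatisfiable input, every assignment violates at least $\gamma M$ output clauses.

**Theorem 4** Fix $0<\varepsilon<1$. When $t$ is part of the input, finding an $\varepsilon$-salient group is NP-hard, even for a single tree with outputs in $\{0,1\}$ and depth $O(\log t)$. Under the Satisfiability Hypothesis, no deterministic algorithm does so in time $2^{O(t^{1-\delta})}(N+d)^{O(1)}$ for any $\delta>0$.

**Proof** Choose a rational $\eta>0$ with $10\eta<1-\varepsilon$. Take an output formula of the above map, with $n$ variables and $M$ clauses. We may assume that $n$ exceeds any given constant, and we put $t=n$.

*A set system.* We create one feature for each of the $2n$ literals. Consider the $D=M+n\le4M$ sets given by the clauses and the pairs $\{x,\bar x\}$. The true literals of a satisfying assignment meet every set.

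Suppose that the formula is unsatisfiable, and let $|T|\le n$. If $T$ misses $z$ pairs, then it contains both literals of at most $z$ variables. Set $x$ true exactly when the positive literal $x$ lies in $T$. A violated clause is either missed by $T$ or contains one of those variables. Hence $T$ misses at least $\gamma M/\Delta\ge\gamma D/(4\Delta)$ sets.

*The tree.* Let $\gamma'=\gamma/(8\Delta)$, and fix an integer $\ell$ with $(1-\eta^3\gamma')^\ell\le\eta/2$. Take $q$ and $a$ from Proposition 1 below, and let $k$ be least with $q^k\ge D$. We repeat the $D$ sets cyclically to form a list indexed by $\mathbb F_q^k$. Each set fills a fraction between $1/(2D)$ and $2/D$ of the list.

Apply Proposition 1 with $r=\ell k$ to obtain $g_1,\dots,g_b$, where $b=ar$. We add $b$ new features, called *selectors*. The tree acts as follows:

1. It tests all selectors, and outputs $0$ if fewer than $\eta b/2$ are absent.
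2. Otherwise, it reads $\sigma=\sum_{j\text{ present}}g_j\in(\mathbb F_q^k)^\ell$ as $\ell$ entries of the list.
3. It tests the literals in these $\ell$ sets, and outputs $1$ exactly when each set has a present literal.

The depth is at most $b+3\ell=O(\log n)$, and the construction takes polynomial time.

*Groups that miss many sets.* We claim that $\Phi^+(T)\le4\eta$ whenever $T$ misses at least $\gamma D/(4\Delta)$ sets. If fewer than $\eta b/2$ selectors lie outside $T$, then $\Phi^+(T)=0$. Otherwise, fix $p\in[\eta,1-\eta]$. On input $X\cup T$, the vector $\sigma$ is independent of the literals. By Proposition 1, it is within total variation distance $\eta$ of uniform.

For uniform $\sigma$, the $\ell$ sets are independent, and each is missed by $T$ with probability at least $\gamma'$. Each set meets at most $3(\Delta+1)$ sets, so the chosen sets are pairwise disjoint except with probability $O(\ell^2\Delta/D)\le\eta/2$. Given disjoint sets $A_1,\dots,A_\ell$, Step 3 outputs $1$ with probability at most
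$$\prod_{j=1}^{\ell}\big(1-\eta^3\,\mathbb I[A_j\cap T=\emptyset]\big).$$
The unconditional expectation of this product is at most $(1-\eta^3\gamma')^\ell\le\eta/2$. Thus $\mathbb E[v(X\cup T)\mid p]\le2\eta$. The remaining values of $p$ contribute at most $2\eta$, which proves the claim.

*The gap.* If the formula is unsatisfiable, the claim gives $\phi(T)\le4\eta$ for all groups of size $t$.

If it is satisfiable, let $T$ be the true literals of a satisfying assignment. Then $X\cup T$ can fail only Step 1. For $p\le1-\eta$, Hoeffding's inequality bounds this probability by $e^{-\eta^2b/2}\le\eta$, so $\Phi^+(T)\ge1-2\eta$. The tree is monotone in the literals, and the claim gives $\Phi^-(T)\le\Phi^+(\emptyset)\le4\eta$. Every $\varepsilon$-salient group therefore has value at least $1-6\eta-\varepsilon>4\eta$.

We decide satisfiability by evaluating the returned group with Lemma 2. Since $t\le3M\le\nu(\log\nu)^{O(1)}$, both statements follow. □

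Under the Satisfiability Hypothesis, the factor $2^{O(t\log t)}$ of Section 3.3 is thus optimal up to a factor $t^{o(1)}$ in the exponent. The proof used the following version of bit extraction by linear codes and modular sums [25,26].

**Proposition 1** For $0<\eta<1/2$, there are a prime $q$ and an integer $a$ with the following property. Given $r\ge1$ and $b=ar$, one can find $g_1,\dots,g_b\in\mathbb F_q^r$ in time $2^{O(r)}$ such that $\sum_jy_jg_j$ is within total variation distance $\eta$ of uniform. This holds for all independent bits $y_1,\dots,y_b$ of which at least $\eta b/2$ have mean in $[\eta,1-\eta]$.

**Proof** Take a prime $q\ge12/\eta$. For nonzero $\alpha\in\mathbb F_q^r$, let $z(\alpha)$ count the vectors chosen so far that are orthogonal to $\alpha$. We choose each $g_j$ to minimize $\sum_\alpha2^{z(\alpha)}$. A uniform choice multiplies this sum by $1+1/q$ in expectation, so the final sum is at most $q^re^{b/q}$. For $a\ge(8/\eta)\log_2q$, this gives
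$$z(\alpha)\le r\log_2q+(b/q)\log_2e\le\eta b/4 .$$
Let $\omega=e^{2\pi i/q}$, and let $\xi<1$ be the maximum of $|1-p+p\omega^c|$ over $p\in[\eta,1-\eta]$ and $c\in[q-1]$. For each $\alpha\ne0$, at least $\eta b/4$ indices have both $\langle\alpha,g_j\rangle\ne0$ and $\mathbb Ey_j\in[\eta,1-\eta]$. By independence, we have
$$\big|\mathbb E\,\omega^{\langle\alpha,\sum_jy_jg_j\rangle}\big|\le\xi^{\eta b/4}.$$
Fourier inversion bounds the distance from uniform by $(q\,\xi^{\eta a/4})^r$. This is at most $\eta$ when the constant $a$ is large enough. □

### 5.3 Dependence on the error

**Theorem 5** Consider deterministic algorithms that find an $\varepsilon$-salient group for averages of trees with outputs in $\{0,1\}$.

(a) Unless FPT = W[2], no such algorithm runs in time $g(t)\cdot\mathrm{poly}(N,d,1/\varepsilon)$ for a computable function $g$.

(b) Suppose that, for some fixed $t\ge2$, such an algorithm runs in time $O((N+d)^a\varepsilon^{-b})$ with $a,b\ge0$ and $a+b<t$. Then, for some $\delta>0$, CNF formulas $F$ of unrestricted width on $\nu$ variables can be decided in time $2^{(1-\delta)\nu}|F|^{O(1)}$.

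**Proof** The Hitting Set problem asks whether $t$ elements of a universe $U$ can meet each of $D$ given nonempty sets. It is W[2]-complete with parameter $t$ [27]. Let $n=\max\{|U|,2Dt\}$, and pad each set to size $n$ with new features of its own. This preserves the answer, since a padding feature can be replaced by an original element of its set.

Let $v$ be the average of $\mathrm{OR}_A$ over the padded sets $A$, so that $N+d=O(Dn)$. By Eq. (6), a group of size $t$ that meets every set has value at least $1/n$. Any other group of size $t$ has value at most
$$\frac{1-1/D}{n-t}\le\frac1n-\frac1{2Dn}.$$
For $\varepsilon=1/(4Dn)$, an $\varepsilon$-salient group thus meets every set whenever this is possible. This proves (a).

For (b), we use the splitting argument of Pătraşcu and Williams [28]. Divide the variables into $t$ nearly equal blocks, and let $U$ consist of all assignments to single blocks. Form one set from the assignments of each block, and one set from the assignments that satisfy each clause. A hitting set of size $t$ exists exactly when $F$ is satisfiable. Both $N+d$ and $1/\varepsilon$ are at most $2^{\nu/t}|F|^{O(1)}$, so the total time is $2^{\max\{1,a+b\}\nu/t}|F|^{O(1)}$. □

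Up to logarithmic factors, the operation count of Theorem 2 has $a=1$ and $b=t-1$, which lies exactly on the boundary in (b). The recent algorithms for bounded clause width are not known to give the conclusion of (b) [21].

For general models, the exponential dependence in Theorem 3 is necessary without any assumption.

**Theorem 6** Let $t\ge1$, $0<\varepsilon\le1/8$ and $d=\lfloor t/(2\varepsilon)\rfloor$. Suppose that a randomized algorithm accesses the model only through evaluations, and finds an $\varepsilon$-salient group with probability at least $2/3$ for every model with outputs in $\{0,1\}$. Then it needs at least $\frac23(6\varepsilon)^{-t}-1$ evaluations in the worst case.

**Proof** Choose $T^*$ uniformly among the groups of size $t$, and let $v(S)=\mathbb I[T^*\subseteq S,\ |S|\le2t]$. Note that $d\ge4t$ and $2t/d\le6\varepsilon$. For $|T|=t$, the size of $X\setminus T$ is uniform on $\{0,\dots,d-t\}$. Hence
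$$\phi(T^*)=\frac{t+1}{d-t+1}>2\varepsilon .$$
Any other group $T$ of size $t$ omits some $i\in T^*$, and so
$$\phi(T)\le\Pr[\,i\in X,\ |X\setminus T|\le t\,]\le\frac t{d-t}\,\phi(T^*)\le\frac{\phi(T^*)}3 .$$
Thus $T^*$ is the only $\varepsilon$-salient group.

Fix the random choices of the algorithm, and consider its run in which all $n$ answers are $0$. The algorithm can succeed only if one of these $n$ queries has true value $1$, or if the output of this run is $T^*$. Each of these events has probability at most $\binom{2t}t/\binom dt\le(6\varepsilon)^t$. It follows that $(n+1)(6\varepsilon)^t\ge2/3$. □

## 6 Conclusion

This work extends the calculation of one BGShapvalue to a provable search over all groups of a given size. For averages of trees with bounded outputs, the search is deterministic, and it is nearly linear when the size and the additive error are fixed. A randomized variant applies to every bounded model. Both searches are exponential in the group size and are intended for small groups. Theorem 4 excludes a polynomial algorithm for all sizes unless P = NP. It remains open whether $2^{O(t)}\mathrm{poly}(N,d)$ time suffices on trees for fixed $\varepsilon$.
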